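\documentclass[onecolumn]{IEEEtran}

\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\xb{\boldsymbol{x}}
\def\E{\mathbb{E}}
\def\T{\mathbb{T}}
\def\ii{\mathrm{i}}
\def\ee{\mathrm{e}}
\DeclareMathOperator{\MMSE}{MMSE}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Phase Transition for the Bayesian Estimation Error\\ of Poisson Data With Many Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimum mean square error of the change locations and of the rates of a piecewise constant Poisson series, when the number $K$ of changes is arbitrarily large. The segment lengths have a uniform prior. The rates have gamma priors whose shape parameters follow a sinusoid, or any other nonconstant analytic periodic profile. For almost every frequency of this profile, we prove that there is a positive and finite critical flux. Above it, every change can be located with an error bounded independently of $K$. Below it, the error is unbounded. At sufficiently low flux the error grows linearly with $K$, as it would without data, and the individual rates cannot be learned at all. For rational or very well approximable frequencies, the bounded phase does not exist. The hybrid Cram\'er-Rao/Weiss-Weinstein bound stays bounded at every flux, and therefore misses the transition.
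\end{abstract}

\section{Introduction}

Photon counting in astronomy \cite{Sca98} produces Poisson series whose rate jumps at unknown instants, and one would like to know how accurately the jumps and the rates can be estimated. Since the locations are integers, the known lower bounds on the mean square error rely on test points. Barankin-type bounds were obtained in \cite{FT03} for one change and in \cite{LR10} for several. Bacharach, El Korso, Renaux and Tourneret \cite{BERT16,BERT19} treated unknown rates and locations jointly, by means of a hybrid Cram\'er-Rao/Weiss-Weinstein bound of the class introduced in \cite{WW88}. A main purpose of such bounds is to predict the threshold effect, i.e., the signal level under which the error becomes comparable to the prior variance \cite{VTB07}. When the changes are numerous, a specific difficulty appears. A positive fraction of them is too weak to be detected, and each missed change shifts the index of all those that follow. Localization results such as \cite{VFLR20} concern changes that are individually detectable, and do not cover this situation. In the model of \cite{BERT16}, however, each segment has its own hyperparameter $\alpha_k$, so that the data carry some information about the indices. The question is whether this information stops the errors from accumulating.

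In this paper, we show that the answer is governed by a phase transition. We keep the model of \cite{BERT16}, take a quasi-periodic sequence $\alpha_k$, and prove both achievability and converse results uniformly in the number of changes. At high flux, a multiscale estimator corrects the index errors. At low flux, a new lower bound shows that the index errors of every estimator accumulate diffusively. The threshold effect is thus a critical phenomenon in this model, and its existence depends on the arithmetic of the frequency.

Transitions in Bayesian reconstruction have been proved for infinite-dimensional filters \cite{RvH14} and for two-dimensional fields \cite{GS20}. For a walker observed through noisy images, transitions are reported on trees and in higher dimensions \cite{KL24,MN26}, while \cite{KL24} argues that there is none on the line. We are not aware of an earlier proof of a transition between bounded and diffusive Bayes errors in a one-dimensional model with independent increments. The closest analogy is the Aubry-Andr\'e transition of quasi-periodic Schr\"odinger operators \cite{AA80,Jit99}, although no spectral theory is used here. Several ideas are borrowed. Recovering indices from a known aperiodic pattern is the principle of watermark codes \cite{DM01}, and isolating errors scale by scale goes back to \cite{Gac86}. Our converse is inspired by the neutral clusters of Fr\"ohlich and Spencer \cite{FS81} and by the R\"ussmann form of the KAM iteration \cite{Pos11}. As in \cite{GS20}, we evaluate conditional variances with two conditionally independent copies. Periodic approximation is used in the spirit of \cite{Gor76}.

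\section{Poisson Time-Series With Many Changes: problem formulation}

Fix an integer $\tau\geq2$. Let $K\geq1$ and $T>K\tau$ be known. The change locations are $t_k=t_{k-1}+\varepsilon_k$ for $k=1,\ldots,K$, where $t_0=0$ and the $\varepsilon_k$ are independent and uniform on $\{1,\ldots,\tau\}$. We set $t_{K+1}=T$. The rates $\lambda_1,\ldots,\lambda_{K+1}$ are independent of each other and of the locations, and $\lambda_k$ has the gamma density proportional to $\lambda^{\alpha_k-1}\ee^{-\beta\lambda}$. Given these parameters, the components of $\xb=[x_1,\ldots,x_T]^T$ are independent, with
\begin{equation}
x_t\sim\mathcal{P}(\lambda_k)\qquad\text{for }t_{k-1}<t\leq t_k .
\end{equation}
We call $k$ the \emph{label} of this segment. All the mean counts are proportional to $1/\beta$, which we call the \emph{flux}. The known shape parameters are
\begin{equation}
\alpha_k=A(y+k\varphi),
\end{equation}
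where $A$ is a bounded function on $\T=\mathbb{R}/\mathbb{Z}$ with $\inf A>0$, $y\in\T$ is a phase and $\varphi$ is a frequency. A typical example is $\alpha_k=4+\cos(2\pi k\varphi)$.

For a parameter $Z$, we write $\MMSE(Z)=\E\Var(Z\mid\xb)$. These quantities are the diagonal entries of the smallest achievable global mean square error matrix. Ignoring the data gives
\begin{equation}
\MMSE(t_k)\leq k(\tau^2-1)/12,\qquad \MMSE(\lambda_k)\leq\Var(\lambda_k).
\label{eqn/prior}
\end{equation}
We say that $\beta$ is \emph{locked} if $\MMSE(t_k)$ is bounded over all $y$, $K$, $T$ and $k\leq K$. If $\beta'>\beta$, keeping each counted event with probability $\beta/\beta'$ turns the data of parameter $\beta$ into data of parameter $\beta'$. Hence $\MMSE(t_k)$ is nondecreasing in $\beta$. There is therefore a value $\beta_c\in[0,\infty]$ such that every $\beta<\beta_c$ is locked and no $\beta>\beta_c$ is. Our aim is to decide whether $\beta_c$ is nontrivial, and to describe the two phases.

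Let $\|z\|$ be the distance from $z$ to $\mathbb{Z}$, and let
\begin{equation}
\Omega(R)=\max_{1\leq q\leq R}\|q\varphi\|^{-1},\qquad n_k=\min(k,K-k).
\end{equation}
The frequency is \emph{Diophantine} if $\Omega(R)=O(R^\kappa)$ for some $\kappa\geq1$. Almost every number is Diophantine, and so is every quadratic irrational. The frequency is \emph{Brjuno} if it satisfies the weaker condition $\sum_{j\geq1}2^{-j}\log\Omega(2^j)<\infty$.

\section{Relabeling bound}
\label{sect/bound}

This section presents the lower bound that we use. Instead of moving one change, it inserts changes far to the left of $t_k$ and removes as many far to the right. The profile $A$ is real-analytic throughout the section.

\subsection{Representation of the data by probes}

Write $A(z)=A_0+\sum_{d\geq1}A_d\cos(2\pi dz+\vartheta_d)$, where $A_d\geq0$ decays exponentially. Choose $d_0\geq1$ with $2\sum_{d>d_0}A_d<\min A$. Subtracting $\sum_{d>d_0}A_d[1+\cos(2\pi dz+\vartheta_d)]$ from $A$ leaves a positive trigonometric polynomial. Thus, for some $s_0>0$,
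\begin{equation}
A=\sum_{d\geq1}a_dP_d,\qquad a_d\geq0,\qquad\sum_{d\geq1}a_d\ee^{s_0d}<\infty,
\end{equation}
where $P_d$ is a trigonometric polynomial of degree at most $d$ with values in $[0,1]$.

Extend each segment $k\leq K$ to $\tau$ samples, of which only the first $\varepsilon_k$ are observed. With $\gamma=\log(1+\tau/\beta)$, the generating function of this vector is
\begin{equation}
\Bigl(1+\sum_{i=1}^\tau\frac{1-z_i}{\beta}\Bigr)^{-\alpha_k}=\exp\{\gamma\alpha_k(Q(\boldsymbol z)-1)\},\qquad
Q(\boldsymbol z)=-\frac1\gamma\log\Bigl(1-\frac{\sum_iz_i}{\beta+\tau}\Bigr).
\end{equation}
Here $Q$ is a probability generating function that does not depend on $k$. The vector is therefore the sum of a $\mathcal P(\gamma\alpha_k)$ number of independent vectors with generating function $Q$. We obtain this number by thinning. For each $d$, label $k$ receives a $\mathcal P(\gamma a_d)$ number of \emph{probes} of degree $d$. Each of them fires independently with probability $P_d(y+k\varphi)$. The \emph{outcome} of a probe says whether it fires.

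The \emph{symbol} of a label consists of its length and of the degrees of its probes. The symbols are i.i.d., and we continue their sequence artificially beyond $K$. A label has no probe with probability $\pi_0=\exp(-\gamma\sum_da_d)$. Given all symbols and outcomes, the law of $\xb$ depends only on $t_K$, on the positions in time of the segments with probes, and on their outcomes. It does not otherwise depend on the labels of these segments.

\subsection{Tokens and screens}

Fix integers $m\geq1$ and $k_0\geq0$. Let $\mathsf 1$ and $\mathsf 2$ be the symbols without probes of lengths $1$ and $2$. Starting at label $k_0+1$, cut the symbol sequence into \emph{tokens}. A token ends as soon as it equals one of the words $\mathsf 2^m$ and $\mathsf 1^{2m}$, or is no longer a prefix of either. The tokens are i.i.d., they are numbered $1,2,\ldots$, and each has at most $2m$ labels.

The tokens $\mathsf 2^m$ and $\mathsf 1^{2m}$ are called \emph{free}. A free token lasts $2m$ samples and contains $m(1+\xi)$ labels, where $\xi\in\{0,1\}$ is its \emph{bit}. With $w=(\pi_0/\tau)^m$, a token is free with probability $w+w^2$, and its bit is then Bernoulli with parameter $\rho=w/(1+w)$.

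Let $V$ be a set of free tokens, and call \emph{blocks} the maximal runs of tokens outside $V$. A \emph{screen} is a record $\Gamma$, produced from the tokens and from auxiliary randomness by a rule that does not depend on $k_0$, with the following properties.
\begin{enumerate}
\item[(S1)] $\Gamma$ determines which tokens are free, the other tokens, a set $V$ as above, and the number of labels in each finite block.
\item[(S2)] Given $\Gamma$, the bits $\xi_v$, $v\in V$, and the bit vectors of the different blocks are mutually independent, and each $\xi_v$ is Bernoulli$(\rho)$.
\item[(S3)] Given $\Gamma$ and $(\xi_v)_{v\in V}$, the law of the outcomes in each finite block does not depend on $(\xi_v)_{v\in V}$.
\end{enumerate}
Outcomes are indexed here by their tokens, and not by their labels.

\begin{proposition}
\label{prop/bound}
Given a screen and an integer $N\geq1$, let $V_i=V\cap((i-1)N,iN]$ and $v_i=|V_i|$ for $i=1,2,3$. If $n_k\geq6mN$, then
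\begin{equation}
\MMSE(t_k)\geq\frac{m\rho(1-\rho)}{24N^2}\,\E\{v_1v_2v_3\}.
\label{eqn/bound}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $n\in\{1,\ldots,6mN\}$ and take $k_0=k-n$. We give side information $\mathcal G$ to the estimator. If $v_1v_2v_3=0$, it contains $\Gamma$ and all symbols and outcomes. Otherwise, it consists of $\Gamma$, all outcomes, the symbols of the labels up to $k_0$, the bits in $V_2$, the sum of the bits in $V_1\cup V_3$, and all bits after the token $v^*=\max V_3$.

This information determines the position in time of every token. It also determines the last label of $v^*$, which is at most $K$, and hence $t_K$. So $\xb$ and $t_k$ are independent given $\mathcal G$, and $\MMSE(t_k)\geq\E\Var(t_k\mid\mathcal G)$.

The outcomes after $v^*$ depend on the bits in $V_1\cup V_3$ only through their sum. By (S2) and (S3), given $\mathcal G$, these bits are thus i.i.d.\ bits conditioned on their sum. For $W=\sum_{v\in V_1}\xi_v$, on the event $v_1v_2v_3>0$, this gives
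\begin{equation}
\E\{\Var(W\mid\mathcal G)\mid\Gamma\}=\rho(1-\rho)\frac{v_1v_3}{v_1+v_3}\geq\rho(1-\rho)\frac{v_1v_3}{2N}.
\label{eqn/hyper}
\end{equation}

Denote by primes a second copy of the model, conditionally independent given $\mathcal G$. Let $\mathcal E_n$ be the event that, in the first copy, the $n$-th label of the token sequence ends a token of $V_2$. That token then ends at time $t_k$ in both copies, and its last label in the second copy is $k+m(W'-W)$. Segments have length at least one, so $|t_k-t_k'|\geq m|W-W'|$. Therefore
\begin{equation}
2\MMSE(t_k)\geq\E(t_k-t_k')^2\geq m^2\,\E\{\mathbb I_{\mathcal E_n}\Var(W\mid\mathcal G)\}.
\end{equation}
The variance on the right is a function of $\Gamma$ and of the tokens, whose joint law does not depend on $n$. Moreover, $\sum_n\mathbb I_{\mathcal E_n}=v_2$. Averaging over $n$ and using (\ref{eqn/hyper}) gives (\ref{eqn/bound}).
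\end{IEEEproof}

\section{Application to quasi-periodic priors}
\label{sect/results}

We now state the main results. Their proofs are given in the appendix.

\begin{theorem}
\label{thm/main}
Let $\tau\geq2$, let $A$ be positive, real-analytic and nonconstant, and let $\varphi$ be Diophantine. Then
\begin{equation}
0<\beta_c<\infty .
\end{equation}
More precisely, the following statements hold.
\begin{enumerate}
\item[(a)] As $\beta\to0$,
\begin{equation}
\sup_{y,K,T}\ \max_{k\leq K}\left\{\MMSE(t_k)+\frac{\MMSE(\lambda_k)}{\Var(\lambda_k)}\right\}\longrightarrow0 .
\end{equation}
For this part, it is enough that $A$ has bounded variation, satisfies $\inf A>0$ and is not almost everywhere constant.
\item[(b)] There are $\beta_1<\infty$ and $c(\tau)>0$ such that, for every $\beta\geq\beta_1$ and all $y$, $K$, $T$,
\begin{equation}
\MMSE(t_k)\geq c(\tau)\min(k,K-k)\qquad\text{whenever }n_k\geq6 .
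\label{eqn/linear}
\end{equation}
For each such $\beta$, uniformly in $y$, $K$, $T$,
\begin{equation}
\frac{\MMSE(\lambda_k)}{\Var(\lambda_k)}\longrightarrow1\qquad\text{as }n_k\to\infty .
\label{eqn/rates}
\end{equation}
For this part, it is enough that $\varphi$ is Brjuno.
\end{enumerate}
\end{theorem}

By (\ref{eqn/prior}), the order in (\ref{eqn/linear}) is exact for $k\leq K/2$. At low flux, the data improve on the prior guess of $t_k$ by a constant factor at most. The next result shows that an arithmetic condition is necessary.

\begin{theorem}
\label{thm/liouville}
Let $A$ be positive and real-analytic. If $\varphi$ is rational, then for every $\beta$ there is $c>0$ such that $\MMSE(t_k)\geq cn_k$ for all large $n_k$. If $\varphi$ is irrational and $\liminf_{m\to\infty}m^{-1}\log\|m\varphi\|=-\infty$, then no $\beta$ is locked. In both cases $\beta_c=0$.
\end{theorem}

In particular, identically distributed or alternating priors are never locked. For a fixed sinusoid, $\beta_c$ is positive for almost every frequency, and vanishes on a dense $G_\delta$ set of frequencies.

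The two mechanisms are as follows. A label error $q$ displaces the phase $y+k\varphi$ by $q\varphi$. At high flux, small label errors are corrected from short windows. The remaining errors are so rare that the phase can be measured very accurately between them, which exposes larger label errors, and so on. At low flux, the probes form sparse clusters. The likelihood of a cluster is a trigonometric polynomial in the phase, and the hidden bits on its two sides can be made to average this polynomial \emph{exactly} to a constant. Clusters for which this fails are merged and treated at the next scale. In the end, no probe carries information on the bits that were not used.

For $\beta_c<\beta<\beta_1$, we prove only that the error is unbounded. We do not know whether it is linear for every $\beta>\beta_c$, and we do not compute $\beta_c$.

\section{Comparison with the hybrid bound}

Let $f(\xb,\boldsymbol\theta)$ be the joint density of the data and of the vector $\boldsymbol\theta$ of rates and locations. Assume $\inf A>2$, as is required in \cite{BERT16}. The hybrid bound is built from the scores $\partial\ln f/\partial\lambda_j$ and from the functions
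\begin{equation}
\psi_j=\sqrt{\frac{f(\xb,\boldsymbol\theta+\boldsymbol h_j)}{f(\xb,\boldsymbol\theta)}}-\sqrt{\frac{f(\xb,\boldsymbol\theta-\boldsymbol h_j)}{f(\xb,\boldsymbol\theta)}},\qquad j=1,\ldots,K,
\end{equation}
where $\boldsymbol h_j$ shifts $t_j$ by an integer $h_j$ with $0<|h_j|<\tau$. If $\boldsymbol P$ is the Gram matrix of these $2K+1$ functions, the resulting bound on the error of $t_k$ is
\begin{equation}
B_k(\boldsymbol h)=h_k^2\left(\E\sqrt{f(\xb,\boldsymbol\theta+\boldsymbol h_k)/f(\xb,\boldsymbol\theta)}\right)^2[\boldsymbol P^{-1}]_{\psi_k,\psi_k}.
\end{equation}

\begin{proposition}
\label{prop/hybrid}
For every $\beta$, there is $C=C(\tau,\beta,A)$ such that $B_k(\boldsymbol h)\leq C$ for all $y$, $\varphi$, $K$, $T$, all $k<K$ and all test points for which $\boldsymbol P$ is invertible.
\end{proposition}

For the middle changes, the optimized hybrid bound is thus too small by a factor of order at least $K$ in the regime of Theorem \ref{thm/main}(b). The same holds at every flux when the prior is periodic. The relabeling bound has the right order in both cases.

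\appendix[Details of the proofs]

\subsection{Construction of a screen and derivation of (\ref{eqn/linear})}

We take $m=1$, and $\beta$ large enough that $\pi_0\geq1/2$. A token is then free with probability at least $1/(2\tau)$, and $1/(2\tau+1)\leq\rho\leq1/3$.

\subsubsection{Exact averaging}

\begin{lemma}
\label{lem/quad}
There is $C_0=C_0(\tau)$ with the following property. Let $R\geq1$ be an integer and $b=\lceil C_0R\,\Omega(2R)^2\rceil$. Let $\xi_1,\ldots,\xi_b,\xi_1',\ldots,\xi_b'$ be i.i.d.\ Bernoulli$(\rho)$, and $J=\sum_i\xi_i$. There is a randomized test on these bits which fails with probability at most $\ee^{-R}$ and such that, given success and all the pair sums $\xi_i+\xi_i'$,
\begin{equation}
\E\,\ee^{2\pi\ii q\varphi J}=0\qquad\text{for }0<|q|\leq R .
\label{eqn/quad}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $n$ be the number of pair sums equal to $1$. Declare failure if $n<\rho(1-\rho)b$. By Hoeffding's inequality, this has probability at most $\exp(-2\rho^2(1-\rho)^2b)$, which is at most $\ee^{-R}/2$ for large $C_0$.

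Otherwise, condition on the pair sums. Then $J$ is a constant plus a binomial $(n,1/2)$ variable. For $0<|q|\leq2R$ and large $C_0$,
\[
|\E\,\ee^{2\pi\ii q\varphi J}|=|\cos\pi q\varphi|^n\leq\ee^{-4n\|q\varphi\|^2}\leq\ee^{-R}/(8R).
\]
Let $\boldsymbol H$ have entries $H_{q,q'}=\E\,\ee^{2\pi\ii(q'-q)\varphi J}$ for $|q|,|q'|\leq R$. It differs from the identity by at most $\delta=\ee^{-R}/4$ in the $\ell^1$ operator norm. Let $\boldsymbol e_0$ be the basis vector of index $0$ and $\boldsymbol c=\boldsymbol H^{-1}\boldsymbol e_0$, so that $\|\boldsymbol c-\boldsymbol e_0\|_1\leq2\delta$. The function $g(j)=\operatorname{Re}\sum_qc_q\ee^{2\pi\ii q\varphi j}$ satisfies
\[
|g-1|\leq2\delta,\qquad \E\{g(J)\ee^{-2\pi\ii q\varphi J}\}=\mathbb I_{\{q=0\}}\quad\text{for }|q|\leq R .
\]
Declare success with probability $g(J)/(1+2\delta)$. This step fails with probability at most $2\delta=\ee^{-R}/2$. Conditioning on success multiplies the law of $J$ by $g$, which gives (\ref{eqn/quad}).
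\end{IEEEproof}

\subsubsection{The multiscale procedure}

We turn the tokens into an infinite word. A free token becomes a letter $\mathsf F$. A token with probes becomes a letter called a \emph{charge}, whose degree is the sum of the degrees of its probes. The other tokens are omitted. Initially, the record says which tokens are free and contains all the others.

The procedure has stages $j=j_0,j_0+1,\ldots$, with $j_0$ chosen below. Let $b_j$ be the number given by Lemma \ref{lem/quad} for $R=2^j$. Stage $j$ consists of four steps.
\begin{enumerate}
\item Two consecutive charges are put in the same \emph{cluster} if fewer than $2b_j$ letters $\mathsf F$ separate them. These letters become part of the cluster, and their bits are recorded. The degree of a cluster is the sum of the degrees of its charges. Its \emph{buffers} are the $b_j$ letters $\mathsf F$ on each side. Buffers of different clusters are disjoint.
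\item If fewer than $b_j$ letters precede the first cluster, the word is erased up to the end of the right buffer of this cluster. The bits of the erased letters are recorded.
\item For each other cluster of degree at most $2^j$, the test of Lemma \ref{lem/quad} is applied to its left and right buffers. The pair sums and the result are recorded. In case of success, the cluster is said to be \emph{screened}, and it is erased together with its buffers.
\item For each remaining cluster, the bits of the buffers are recorded. The cluster and its buffers are replaced by one charge, which inherits its probes and its degree.
\end{enumerate}
Let $\Gamma$ be the complete record, and let $V$ be the set of free tokens whose letters are never removed.

At each stage, given the current record, the bits of the letters $\mathsf F$ are i.i.d.\ Bernoulli$(\rho)$, since they have not been examined. We claim that the letters of the word are also i.i.d. Let $p_j$ be the probability of a charge at the start of stage $j$, and let
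\[
U_j(s)=\E\{\ee^{s\,\mathrm{degree}}\,\mathbb I_{\{\text{the letter is a charge}\}}\}.
\]
In an i.i.d.\ word, the gaps between charges are independent and geometric. By lack of memory, what remains of a gap between two clusters after removing the buffers has the same geometric law, independently of the clusters. The same is true of the initial gap, in either case of step 2. Contracting every cluster with its buffers to one letter therefore gives an i.i.d.\ word with the same $p_j$. Step 3 deletes some of these letters independently, which proves the claim by induction.

A gap is shorter than $2b_j$ with probability at most $2b_jp_j$. Hence the generating function of the contracted word is at most $\sum_{n\geq1}(2b_j)^{n-1}U_j(s)^n$. A cluster remains only if its degree exceeds $2^j$ or its test fails. For $0\leq\sigma\leq\min(1,s)$ and $2b_jU_j(s)\leq1/2$, it follows that
\begin{equation}
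U_{j+1}(s-\sigma)\leq\frac{1}{1-p_j}\,\frac{U_j(s)}{1-2b_jU_j(s)}\,\ee^{-\sigma2^j}\leq4U_j(s)\,\ee^{-\sigma2^j}.
\label{eqn/rg}
\end{equation}
The factor $1/(1-p_j)$ bounds the normalization after the deletions.

Put $\sigma_j=2^{-j}\log(8b_{j+1})$. The Brjuno condition gives $\sum_j\sigma_j<\infty$. Choose $j_0\geq1$ with $\sum_{j\geq j_0}\sigma_j\leq\min(1,s_0)$. Let $s_j=s_0-\sum_{j_0\leq i<j}\sigma_i$ for $j\geq j_0$, and let $\eta=1/(96\tau^3)$. These choices do not depend on $\beta$. A token has at most one label with probes, in first or second position, so that
\[
U_{j_0}(s_0)\leq4\tau\Bigl[\exp\Bigl(\gamma\sum_da_d\ee^{s_0d}\Bigr)-1\Bigr].
\]
Since $\gamma\to0$ as $\beta\to\infty$, there is $\beta_1$ such that, for $\beta\geq\beta_1$, the inequality
\begin{equation}
p_j\leq U_j(s_j)\leq\eta2^{-j}/b_j
\label{eqn/pj}
\end{equation}
holds for $j=j_0$. By (\ref{eqn/rg}), it implies $U_{j+1}(s_{j+1})\leq U_j(s_j)/(2b_{j+1})$. So (\ref{eqn/pj}) holds for all $j\geq j_0$.

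At every stage, the letters coming from the first $N$ tokens are among the first $N$ letters. A letter $\mathsf F$ removed at stage $j$ is within distance $b_j$ of a charge. Thus
\begin{equation}
\E\,\#\{\text{free tokens among the first $N$ that are removed at stage }j\}\leq2b_jp_jN\leq2\eta2^{-j}N .
\label{eqn/loss}
\end{equation}
Likewise, the probability that some probe of the first $N$ tokens is still in the word at stage $j$ is at most $Np_j$, which tends to $0$. Almost surely, every probe is eventually erased.

\subsubsection{The record is a screen}

After any finite number of stages, the unrecorded bits are those of the remaining letters $\mathsf F$ and those of the buffers of the screened clusters. Each test examines its own buffers only. By induction, given the record, the remaining bits and the buffer vectors of the different screened clusters are therefore independent, and each buffer vector satisfies (\ref{eqn/quad}). A free token is removed at most once. By martingale convergence, applied to finitely many tokens at a time, the same description holds given $\Gamma$. Finally, the interval spanned by a cluster and its buffers contains no element of $V$, and the total of the buffer bits is recorded. This proves (S1) and (S2).

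The probes erased in step 2 precede all the elements of $V$, and the labels in a block preceding $V$ do not depend on $(\xi_v)_{v\in V}$. Consider any other finite block. Each of its probes belongs to exactly one screened cluster. Fix values for the outcomes of the block. Given all the bits, their probability is a product with one factor per screened cluster.

Let $\mathcal C$ be a cluster screened at stage $j$. The label differences between its probes are determined by $\Gamma$. Indeed, every free token between two of them either has a recorded bit, or is in a buffer of an earlier screened cluster that lies, with both its buffers, between them. The factor of $\mathcal C$ is thus a trigonometric polynomial of degree at most $2^j$ in the phase of its first probe, with coefficients determined by $\Gamma$. This phase has the form $z+J\varphi$, where $J$ is the sum of the left buffer of $\mathcal C$ and $z$ does not depend on the buffers of $\mathcal C$. By (\ref{eqn/quad}), averaging the factor over these buffers gives its constant coefficient, whatever $z$ is.

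Since their total is fixed, the buffer bits of $\mathcal C$ affect only the labels in the interval spanned by $\mathcal C$ and its buffers. All the other clusters in this interval were screened at earlier stages. We may therefore average over the buffers in increasing order of stage, and each factor is replaced in turn by a constant determined by $\Gamma$. This proves (S3).

\subsubsection{Completion of the derivation}

Let $f_i$ be the number of free tokens in $((i-1)N,iN]$. These numbers are independent, with means at least $N/(2\tau)$. By (\ref{eqn/loss}), $\E\sum_{i=1}^3(f_i-v_i)\leq6\eta N$. Since $v_1v_2v_3\geq f_1f_2f_3-N^2\sum_i(f_i-v_i)$,
\[
\E\{v_1v_2v_3\}\geq\frac{N^3}{8\tau^3}-6\eta N^3=\frac{N^3}{16\tau^3}.
\]
Proposition \ref{prop/bound} with $N=\lfloor n_k/6\rfloor$ gives (\ref{eqn/linear}).

\subsection{Derivation of (\ref{eqn/rates})}

We keep the same screen. In this subsection, constants may depend on $\beta$.

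\subsubsection{Gaps of $V$}

Cut the tokens into \emph{cells} of $H$ consecutive tokens, and call a cell \emph{empty} if it does not meet $V$. We claim that for every $\delta>0$ there is $H$ such that, for all large $N$, the expected number of empty cells among the first $N$ is at most $\delta N$.

Choose $j_1>j_0$ with $32\tau\eta2^{-j_1}\leq\delta/3$, and let $V'$ be the set of free tokens that survive the stages $j<j_1$. In a run of $1+2\sum_{j_0\leq j<j_1}b_j$ free tokens, the middle one belongs to $V'$, and its two sides do not interact during these stages. Hence $V'$ is a regenerative set, with cycles of finite mean. By (\ref{eqn/loss}), its density is at least $1/(2\tau)-2\eta\geq1/(4\tau)$. By the law of large numbers, if $H$ is large, the limiting proportion of cells with fewer than $H/(8\tau)$ elements of $V'$ is at most $\delta/3$. The later stages remove on average at most $4\eta2^{-j_1}NH$ tokens from the first $N$ cells. They therefore empty on average at most $\delta N/3$ of the other cells. This proves the claim.

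\subsubsection{Shifting the labels}

Let $S_k$ be the sum of the $\tau$ samples of the extended segment $k$, and $\bar S_k=S_k-\E S_k$. The mean of $\lambda_k$ given the lengths and all the extended data is $(\alpha_k+S_k)/(\beta+\tau)$. Thus
\[
\Var(\lambda_k)-\MMSE(\lambda_k)=(\beta+\tau)^{-2}\,\E\bigl(\E\{\bar S_k\mid\xb\}\bigr)^2 .
\]
The $S_k$ are independent and have bounded fourth moments. It is therefore enough to prove that $\E\{F(\xb)\bar S_k\}\to0$, uniformly over functions with $|F|\leq1$.

Fix $\delta$, the corresponding $H$, and an integer $q\geq1$. Let $N=\lfloor n_k/12\rfloor$. Draw $n$ uniformly in $(2N,4N]$, independently of the model, and take $k_0=k-n$. Label $k$ then lies in a token of index in $(N,4N]$. A cell has at most $2H$ labels. By the claim, for large $N$, the cell of label $k$ and its two neighbors are nonempty with probability at least $1-13\delta$. In that case, label $k$ lies strictly between two tokens $u<u'$ of $V\cap(N/2,5N]$ with $u'-u\leq3H$.

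Let $V_-=V\cap[1,N/2]$ and $V_+=V\cap(5N,6N]$. As the claim holds for every $\delta$, both $|V_-|$ and $|V_+|$ tend to infinity in probability. The total variation distance between a binomial law with parameter $\rho$ and its translate by $q$ tends to zero with the number of trials. We can thus couple two copies with the same $n$ and $\Gamma$, and the same bits in $V\setminus(V_-\cup V_+)$, so that with probability $1-o(1)$ the second has $q$ more ones in $V_-$ and $q$ fewer in $V_+$. The labels between $V_-$ and $V_+$ are then shifted by $q$. From the last label of the token $\max V_+$ on, the labels are unchanged, and that label is at most $K$.

When all these events occur, complete the coupling block by block, as (S2) allows.
\begin{itemize}
\item Up to label $k_0$, and after the token $\max V_+$, use the same symbols and outcomes.
\item In the blocks between $u$ and $u'$, use the same bits. By Bernstein's inequality for trigonometric polynomials, the two firing probabilities of a probe of degree $d$ differ by at most $2\pi d\|q\varphi\|$. These probes belong to labels within $6H$ of $k$, whose expected total degree is $O(H)$. Their outcomes can thus be made equal, except with probability $CH\|q\varphi\|$.
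\item In all the other blocks, use the same outcomes, which is possible by (S3).
\end{itemize}
Use the same random vectors for the firing probes, and the same last segment. Except with probability $13\delta+CH\|q\varphi\|+o(1)$, we obtain $\xb'=\xb$ and $S'_{k+q}=S_k$. By the Cauchy-Schwarz inequality, applied to $F$ and to the constant function $1$,
\[
\bigl|\E\{F(\xb)\bar S_k\}-\E\{F(\xb)\bar S_{k+q}\}\bigr|\leq C(\delta+H\|q\varphi\|)^{1/2}+o(1).
\]
Choose $r$ distinct positive integers $q$ with $\|q\varphi\|\leq\delta/H$. The average of the corresponding $\bar S_{k+q}$ has variance $O(1/r)$. Hence $|\E\{F(\xb)\bar S_k\}|\leq C(\delta^{1/2}+r^{-1/2})+o(1)$. Since $\delta$ and $r$ are arbitrary, (\ref{eqn/rates}) follows.

\subsection{Construction of the estimator and proof of Theorem \ref{thm/main}(a)}

In this subsection, the constants $C$ and $c$ do not depend on $\beta$ or $y$. We use the inequalities of Koksma and of Erd\H{o}s and Tur\'an \cite[Ch.~2]{KN74}. For a function $g$ on $\T$ of total variation $\mathcal V(g)$, and integers $n,Q\geq1$, they give
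\[
\Bigl|\sum_{j=1}^ng(z+j\varphi)-n\int_\T g\Bigr|\leq C\,\mathcal V(g)\Bigl(\frac nQ+\sum_{q=1}^Q\frac1{q\|q\varphi\|}\Bigr).
\]
With $Q=\lceil n^{1/(\kappa+1)}\rceil$, the Diophantine condition yields
\begin{equation}
\Bigl|\sum_{j=1}^ng(z+j\varphi)-n\int_\T g\Bigr|\leq C\,\mathcal V(g)\,n^{1-1/(\kappa+1)} .
\label{eqn/koksma}
\end{equation}

We first work with a two-sided series, whose segments have labels $j\in\mathbb Z$ and independent uniform lengths, with $t_0=0$. Let $X_j$ consist of the length and the counts of segment $j$. The $X_j$ are independent. Let $\ell_t$ be the label at time $t$. Fix $d\geq1$ such that $\hat A=\int_\T A(z)\ee^{-2\pi\ii dz}\,\mathrm dz\neq0$, and put
\[
\omega=d\varphi,\qquad\Theta_t=dy+\ell_t\omega,\qquad
\Delta(M)=\tfrac14\min_{1\leq q\leq4M+1}\|q\omega\|,\qquad a=\lceil3(\kappa+1)^2\rceil+1 .
\]
Then $c(M+1)^{-\kappa}\leq\Delta(M)\leq1/8$ and $a\geq13$.

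Consider a statistic $\Phi_t=\Phi(x_{t-L},\ldots,x_t)\in\T$, where the function $\Phi$ depends neither on $t$ nor on $y$. Time $t$ is \emph{good} if
\begin{equation}
\|\Phi_t-\Theta_t-e_t\omega\|<\Delta(M)\quad\text{for some integer }e_t\text{ with }|e_t|\leq M .
\end{equation}
Such an integer is unique. Otherwise $t$ is \emph{bad}, and we set $e_t=0$. A segment is bad if it contains a bad time. For segment $j$, this event depends only on $X_{j-L},\ldots,X_j$. We call $\Phi$ an \emph{$(M,L)$-tracker} if, for every $y$, each segment is bad with probability at most $L^{-2a}$.

\subsubsection{The first scale}

\begin{lemma}
\label{lem/base}
For every sufficiently large $L$, a $(0,L)$-tracker exists for all sufficiently small $\beta$.
\end{lemma}

\begin{IEEEproof}
The variables $\Lambda_i=\beta\lambda_i$ have gamma laws with unit scale and shapes in a compact subset of $(0,\infty)$. Moreover, $\E(\beta x_s-\Lambda_{\ell_s})^2\leq C\beta$. Fix $L$ and $j$. As $\beta\to0$, with probability tending to one uniformly in $y$ and $j$, we have $|\beta x_s-\Lambda_{\ell_s}|\leq\beta^{1/3}$ and $|\Lambda_i-\Lambda_{i-1}|>2\beta^{1/4}$ throughout the segments $j-L,\ldots,j$. On this event, and for small $\beta$, the changes between these segments are exactly the times $s$ with $|\beta x_{s+1}-\beta x_s|>\beta^{1/4}$.

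Let $n=\lfloor L/\tau\rfloor$. Let $s_1>\cdots>s_n$ be the last $n$ times in $[t-L,t-1]$ that satisfy this inequality, and set
\[
\Phi_t=\frac1{2\pi}\arg\Bigl(\frac1{n\hat A}\sum_{l=1}^n\beta x_{s_l}\ee^{2\pi\ii l\omega}\Bigr),
\]
with $\Phi_t=0$ if this is undefined. For $t$ in segment $j$, on the above event, the expression in parentheses is within $C\beta^{1/3}$ of $(n\hat A)^{-1}\sum_l\Lambda_{j-l}\ee^{2\pi\ii l\omega}$. By (\ref{eqn/koksma}), the mean of the latter is $\ee^{2\pi\ii(dy+j\omega)}+O(n^{-1/(\kappa+1)})$. By Chernoff's bound, it deviates from its mean by any fixed amount with probability $O(\ee^{-cn})$. So segment $j$ is bad with probability at most $C\ee^{-cL}+o(1)$ as $\beta\to0$, which proves the lemma.
\end{IEEEproof}

\subsubsection{From one scale to the next}

\begin{lemma}
\label{lem/step}
There is $L_*$, independent of $\beta$, with the following property. Given an $(M,L)$-tracker with $L\geq L_*$ and $M\leq L$, there is an $(L^3,L^a)$-tracker. Moreover, for each segment, with probability at least $1-3L^{-a}$, all its times are good for both trackers and have the same integers $e_t$.
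\end{lemma}

\begin{IEEEproof}
Put $L'=L^a$, $n=L^{a-1}$, $\nu=2a+1$, $\Delta=\Delta(M)$ and $\Delta'=\Delta(L^3)$. Fix a segment $j$.

\emph{i) Counting labels.} Let $Z_u$ be an integer in $[-2M,2M+1]$ that minimizes $\|\Phi_u-\Phi_{u-1}-Z_u\omega\|$, and let
\[
D_u=Z_u-(\ell_u-\ell_{u-1})-(e_u-e_{u-1}).
\]
We always have $|D_u|\leq4M+1$. The candidate multiples of $\omega$ are at least $4\Delta$ apart, so $D_u=0$ when $u-1$ and $u$ are good. Because of the same separation, there is a $1$-Lipschitz function $g:\T\to[-\Delta,\Delta]$ such that $g(e\omega+z)=z$ for all integers $|e|\leq M$ and all $|z|\leq\Delta$. Let $\zeta_s=g(\Phi_s-\Theta_s)$. For every good time $s$ and every $t\geq s$,
\begin{equation}
\Phi_s+\omega\sum_{s<u\leq t}Z_u=\Theta_t+\omega\Bigl(e_t+\sum_{s<u\leq t}D_u\Bigr)+\zeta_s\qquad\text{in }\T .
\label{eqn/transport}
\end{equation}
The left-hand side is computable from the data.

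\emph{ii) Averaging the residuals.} For a constant $\bar\zeta$, let $Y_i$ be the sum of $\zeta_s-\bar\zeta$ over segment $i$. Its mean has the form $\mu(y+i\varphi)$. Choose $\bar\zeta$ so that $\int_\T\mu=0$. This constant does not depend on $y$, and $|\bar\zeta|\leq\Delta$, so that $|Y_i|\leq\tau$.

The variable $Y_i$ is a function of $X_{i-L},\ldots,X_i$ and of the phase $y+i\varphi$, and it is $\tau d$-Lipschitz in the phase. The total variation distance between two gamma laws with the same scale and with shapes $\alpha,\alpha'\in[\inf A,\sup A]$ is at most $C|\alpha-\alpha'|$. Hence
\[
|\mu(z)-\mu(z')|\leq\tau d\|z-z'\|+C\sum_{l=0}^L|A(z-l\varphi)-A(z'-l\varphi)|,
\]
and $\mathcal V(\mu)\leq CL$. Let $\mathcal J$ be an interval of at most $n$ labels. By (\ref{eqn/koksma}), $|\sum_{i\in\mathcal J}\E Y_i|\leq CLn^{1-1/(\kappa+1)}$. Within each residue class modulo $L+1$, the $Y_i$ are independent. By Hoeffding's inequality, outside an event of probability at most
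\[
\epsilon_L=2(L'+1)^2(L+1)\ee^{-L^2/2},
\]
all such intervals $\mathcal J\subset[j-L',j]$ satisfy $|\sum_{i\in\mathcal J}(Y_i-\E Y_i)|\leq\tau L(L+1)\sqrt n$. An interval $I$ of $n$ times consists of complete segments and at most $2\tau$ other times. For every such interval within the segments $j-L',\ldots,j$, we obtain, for large $L$,
\begin{equation}
\Bigl|\frac1n\sum_{s\in I}\zeta_s-\bar\zeta\Bigr|\leq CL^2n^{-1/(\kappa+1)}\leq CL^{-3\kappa-1}<\frac{\Delta'}3 .
\label{eqn/average}
\end{equation}

\emph{iii) Isolating the bad segments.} The probability that $[j-L',j]$ contains $\nu$ bad segments at mutual distances greater than $L$ is at most $((L'+1)L^{-2a})^\nu\leq2^\nu L^{-2a^2-a}$. Together with $\epsilon_L$, this is at most $(L')^{-2a}$ for large $L$. We work outside these two events. The bad times of these segments are then covered by fewer than $\nu$ intervals, each of length at most $\tau(L+1)\leq n$.

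\emph{iv) Voting.} Cut the $(4\nu+1)n$ times ending at $t$ into $4\nu+1$ windows of length $n$. For a window $I$, consider the left-hand sides of (\ref{eqn/transport}) for $s\in I$. If they lie in an arc of length at most $1/4$, let $\Psi_I$ be their mean along this arc minus $\bar\zeta$. Otherwise let $\Psi_I=0$. Two windows, possibly equal, are \emph{compatible} if $\|\Psi_I-\Psi_{I'}-z\omega\|<2\Delta'/3$ for some integer $|z|\leq2L^3/3$. Define $\Phi_t'=\Psi_I$ for the most recent window $I$ that is compatible with at least $2\nu+1$ windows, and $\Phi_t'=0$ if there is none. This statistic has memory at most $(4\nu+1)n+L\leq L'$.

Let $t$ be in segment $j$, and call a window \emph{clean} if all its times are good. By iii), at most $2\nu$ windows are not clean. On a clean window $I$, the integer $e^I=e_t+\sum_{s<u\leq t}D_u$ does not depend on $s\in I$, and
\[
|e^I|\leq M+\nu(\tau(L+1)+1)(4M+1)\leq L^3/3 .
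\]
By (\ref{eqn/transport}) and (\ref{eqn/average}), $\|\Psi_I-\Theta_t-e^I\omega\|<\Delta'/3$. The clean windows are thus pairwise compatible, so some window is selected. The selected window is compatible with at least one clean window. Hence $\|\Phi_t'-\Theta_t-e\omega\|<\Delta'$ for some integer $|e|\leq L^3$, and $\Phi'$ is an $(L^3,L')$-tracker.

Finally, if no segment of $[j-L',j]$ is bad and (\ref{eqn/average}) holds, the most recent window is selected and $e^I=e_t$. This fails with probability at most $(L'+1)L^{-2a}+\epsilon_L\leq3L^{-a}$.
\end{IEEEproof}

\subsubsection{Estimating the labels}

Take $L_0$ large, and $\beta$ small enough for Lemma \ref{lem/base}. Lemma \ref{lem/step} gives $(M_r,L_r)$-trackers $\Phi^{(r)}$ for all $r\geq0$, with $M_0=0$, $M_{r+1}=L_r^3$ and $L_{r+1}=L_r^a$. Choose $r_*$ with $M_{r_*}\geq K+1$. Let $\hat\ell_t$ be an integer in $[-2M_{r_*},2M_{r_*}+1]$ that minimizes $\|\Phi^{(r_*)}_t-dy-\hat\ell_t\omega\|$. If $1\leq\ell_t\leq K+1$ and $t$ is good at scale $r_*$, then $\hat\ell_t-\ell_t$ is the integer $e_t$ of that scale.

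For $1\leq j\leq K+1$, let $E_j$ be the maximum of $|\hat\ell_t-j|$ over segment $j$. We always have $E_j\leq M_{r_*+1}$. By the last assertion of Lemma \ref{lem/step}, summed over the scales from $r$ to $r_*-1$, we have $\Pr(E_j>M_r)\leq6L_r^{-a}$ for $r<r_*$. The same bound holds for $r=r_*$ by the definition of a tracker. Since $a\geq13$,
\begin{equation}
\E E_j^4\leq\sum_{r=0}^{r_*}M_{r+1}^4\Pr(E_j>M_r)\leq6\sum_{r\geq0}L_r^{12-a}\leq\frac{12}{L_0}.
\label{eqn/fourth}
\end{equation}

\subsubsection{Estimating the locations and the rates}

Return to the finite model. The estimator simulates the segments $j\leq0$ independently of the data; such a randomized estimator cannot beat the MMSE. Up to time $t_K+1$, the completed series can be identified with the two-sided one. Since $\hat\ell_t$ uses no data after time $t$, the preceding analysis applies up to that time. Define
\begin{equation}
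\hat t_k=\min_{1\leq t\leq T}\bigl\{t-1+2\tau(k+1-\hat\ell_t)_+\bigr\}.
\end{equation}
Taking $t=t_k+1$ gives $\hat t_k\leq t_k+2\tau E_{k+1}$. Every $t>t_k$ gives a value at least $t_k$. If $t$ is in a segment $j\leq k$, then $t-1\geq t_k-\tau(k+1-j)$, and the value is at least $t_k-\tau(2E_j-(k+1-j))$. Therefore
\[
|\hat t_k-t_k|\leq\tau\max_{0\leq i\leq k}(2E_{k+1-i}-i)_+ .
\]
For an integer $E\geq0$, we have $(2E-i)_+^2\leq16E^4/\max(i,1)^2$. Summing over $i$ and using (\ref{eqn/fourth}),
\begin{equation}
\E(\hat t_k-t_k)^2\leq600\,\tau^2/L_0\qquad\text{for all }y,K,T\text{ and }k\leq K .
\label{eqn/upper}
\end{equation}
As $\beta\to0$, we may let $L_0\to\infty$. This proves the assertion on the locations.

For the rates, estimate $\Lambda_k=\beta\lambda_k$ by $\min(\beta x_{\hat t_k},H)$, or by $0$ if $\hat t_k$ is out of range. The mean square error is at most
\[
3H^2\Pr(\hat t_k\neq t_k)+3\beta\alpha_k+3\,\E(\Lambda_k-H)_+^2 .
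\]
By (\ref{eqn/upper}), this tends to zero uniformly when $\beta\to0$ and then $H\to\infty$. Since $\Var(\Lambda_k)\geq\inf A$, part (a) follows. Parts (a) and (b) give $\beta_c>0$ and $\beta_c\leq\beta_1$, which completes the proof of Theorem \ref{thm/main}.

\subsection{Proof of Theorem \ref{thm/liouville}}

Suppose that $m\varphi$ is an integer, and use the tokens of parameter $m$. Let $V$ be the set of all free tokens, and let $\Gamma$ record $V$ and the other tokens. Changing the bits shifts the labels by multiples of $m$, which leaves all the phases unchanged. So $\Gamma$ is a screen, for every $\beta$. We have $\E\{v_1v_2v_3\}\geq(wN)^3$ and $\rho(1-\rho)\geq w/4$. Proposition \ref{prop/bound} gives
\begin{equation}
\MMSE(t_k)\geq mw^4N/96\qquad\text{if }n_k\geq6mN ,
\label{eqn/rational}
\end{equation}
which proves the rational case.

In the irrational case, fix $\beta$. For each $m$, let $\varphi'$ be the multiple of $1/m$ nearest to $\varphi$. Take $N=\lceil w^{-4}\rceil$, $k=6mN$, $K=2k$ and $T=K\tau+1$. All these numbers are $\ee^{O(m)}$. By (\ref{eqn/rational}), the MMSE of $t_k$ for the frequency $\varphi'$ is at least $m/96$. The shape parameters of label $j$ for $\varphi$ and $\varphi'$ differ by at most $Cj\|m\varphi\|$. The two joint laws of the locations and the data thus differ by at most $CK^2\|m\varphi\|$ in total variation. Since $0\leq t_k\leq T$, the two MMSEs differ by at most $CT^2K^2\|m\varphi\|=\ee^{O(m)}\|m\varphi\|$. By assumption, this tends to zero along a sequence of integers $m\to\infty$. Hence $\MMSE(t_k)$ is unbounded.

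\subsection{Proof of Proposition \ref{prop/hybrid}}

By the Cauchy-Schwarz inequality, $B_k(\boldsymbol h)\leq\tau^2[\boldsymbol P^{-1}]_{\psi_k,\psi_k}$. The reciprocal of this diagonal entry is the squared $L^2$ distance from $\psi_k$ to the span of the other $2K$ functions. We bound this distance from below.

For $j\leq K$, let $\tilde X_j$ consist of the length, the rate and the counts of segment $j$. These variables are independent. For $j<K$, $\psi_j$ is a function of $(\tilde X_j,\tilde X_{j+1})$. For $j\leq K$, the score of $\lambda_j$ is a function of $\tilde X_j$. Given $\tilde X_1,\ldots,\tilde X_K$, the score of $\lambda_{K+1}$ has mean zero, and the mean of $\psi_K$ is a function of $\tilde X_K$. Consequently,
\[
\tilde\psi_k=\psi_k-\E\{\psi_k\mid\tilde X_k\}-\E\{\psi_k\mid\tilde X_{k+1}\}+\E\psi_k
\]
is orthogonal to the other $2K$ functions. Since $\E\{\psi_k\tilde\psi_k\}=\E\tilde\psi_k^2$, the squared distance is at least $\E\tilde\psi_k^2$. This is the squared distance from $\psi_k$ to the functions of the form $g_1(\tilde X_k)+g_2(\tilde X_{k+1})$.

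Consider the product event on which $\varepsilon_k=1$, $\varepsilon_{k+1}=\tau$, the counts of both segments vanish, and $\lambda_k,\lambda_{k+1}\in[1,2]$. On this event,
\[
\psi_k=\operatorname{sign}(h_k)\exp\{-|h_k|(\lambda_k-\lambda_{k+1})/2\},
\]
which is not a function of $\lambda_k$ plus a function of $\lambda_{k+1}$. The joint density on this event is bounded below by a positive constant depending only on $\tau$, $\beta$ and $A$. As $h_k$ takes finitely many values, $\E\tilde\psi_k^2\geq c(\tau,\beta,A)>0$, and the proposition follows.

\end{document}
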